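# Crosses Beyond the Plane: How Large Must a Helly Witness Be?

Claude

*Autonomous unpublished manuscript*

A cross in $\mathbb{R}^k$ is a union of axis-parallel slabs, at most one for each coordinate. Gao, Langberg and Schulman showed that if finitely many planar crosses have no common point, then some $O(1/\varepsilon)$ of them have none after an $\varepsilon$-contraction. They asked for an extension to higher dimensions.

We show that in $\mathbb{R}^3$ the number of crosses needed is $\varepsilon^{-2}$, up to a polylogarithmic factor. The apparent pattern $\varepsilon^{-(k-1)}$ fails for every $k\ge5$: the exponent of $1/\varepsilon$ grows exponentially, and lies between $\Omega(2^{k/2})$ and $O(k^32^k)$.

Our examples also limit the clustering of incomplete data. Assume the Exponential Time Hypothesis and fix $r\ge1$. Then the $k$-center problem for arbitrarily oriented flats of dimension at most $8r-1$ in $\mathbb{R}^{3k}$ has no constant-factor approximation running in time $2^{o(k^r)}$ times a polynomial.

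## 1. INTRODUCTION

A *cross* in $\mathbb{R}^k$ is a set $S=\{x : x_i\in I_i\text{ for some }i\}$, where each $I_i$ is a compact interval or is empty. We call the nonempty $I_i$ the *arms* of $S$. For $0<\varepsilon<1/2$, the *contraction* $S^{-\varepsilon}$ replaces each arm $I=[a,b]$ by $I^{-\varepsilon}=[a+\varepsilon(b-a),\,b-\varepsilon(b-a)]$. A *witness* for a family of crosses is a subfamily whose contractions have no common point. We study $h(k,\varepsilon)$, the least $h$ such that every finite family of crosses in $\mathbb{R}^k$ with empty intersection has a witness of size at most $h$.

The question comes from [Gao et al. 2010], where a data item with a missing measurement is modeled by a line. The *$k$-center problem* asks for $k$ balls of minimum common radius that *cover* the input, meaning that each line meets some ball. Once the centers are confined to representative lines, every input line restricts their positions to a cross. Gao, Langberg and Schulman proved that $h(2,\varepsilon)=\Theta(1/\varepsilon)$ and derived a quasilinear-time approximation for three centers. They identified the lack of such a theorem in higher dimensions as the main obstacle for their method; four centers lead to crosses in $\mathbb{R}^3$. They also asked about replacing lines by higher dimensional flats.

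**Helly-type results.** We first determine the exponent in three dimensions. Throughout, $0<\varepsilon<1/2$ and logarithms are binary.

THEOREM 1.1. $\ \dfrac1{50\varepsilon^2}\le h(3,\varepsilon)=O\!\left(\dfrac{\log^3(1/\varepsilon)}{\varepsilon^2}\right)$.

One might now expect each new dimension to cost one more factor of $1/\varepsilon$. In fact two new dimensions are enough to square the size of our examples.

THEOREM 1.2. *Let $f(2)=1$, $f(3)=2$ and $f(k+2)=2f(k)+1$. For every $k\ge2$,*
$$h(k,\varepsilon)\ge\left(\frac1{8\varepsilon}\right)^{f(k)}\qquad\text{and}\qquad h(k,\varepsilon)\ge2^{\,2^{\lfloor k/2\rfloor}-1}.$$

Thus $f(5)=5$, $f(6)=7$, $f(7)=11$, and $f(k)>k-1$ for all $k\ge5$. The second bound holds even for $\varepsilon$ close to $1/2$, when contraction leaves almost nothing of an arm. Exponential growth of the exponent is the correct behavior.

THEOREM 1.3. *For $k\ge2$ we have $h(k,\varepsilon)\le(1/\varepsilon)^{O(k^32^k)}$. Given $n\ge2$ crosses, a randomized real-RAM algorithm finds either a common point or a witness of this size in expected time $(1/\varepsilon)^{O(k^42^k)}\,n\log^kn$. For $k=3$ the witness can be made to satisfy the upper bound of Theorem 1.1.*

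**Consequences for clustering.** A data item with several unknown degrees of freedom is a flat (an affine subspace). Our examples can be built from crosses with few arms, and such crosses can be simulated by flats of low dimension. Write $\Phi(j,r)=\sum_{i=0}^r\binom ji$.

THEOREM 1.4. *Let $\alpha\ge1$, and let $r\ge1$ and $k\ge2$ be integers. There is a finite set of flats of dimension at most $4r+3$ in $\mathbb{R}^{3k}$ that cannot be covered by $k$ balls of radius $\alpha$, although every subset of size less than $2^{\Phi(\lfloor k/2\rfloor,r)-1}$ can be covered by $k$ balls of radius $1$.*

THEOREM 1.5. *Assume the Exponential Time Hypothesis (ETH) and fix $\alpha\ge1$. Consider deterministic $\alpha$-approximation algorithms for the $k$-center problem on arbitrarily oriented flats in $\mathbb{R}^{3k}$, with inputs of $s$ bits.*

*(i) For each fixed $r\ge1$, none runs in time $2^{o(k^r)}s^{O(1)}$ on flats of dimension at most $8r-1$.*

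*(ii) None runs in time $2^{2^{o(k)}}s^{O(1)}$ on flats of unrestricted dimension.*

Two limits of scope should be noted. The crosses that arise from lines are special, and we prove no lower bound for clustering lines. Also, the algorithm of Theorem 1.3 is static, whereas the planar algorithm of [Gao et al. 2010] supports updates.

**Related work.** We know of no published upper bound on $h(k,\varepsilon)$ for $k\ge3$. Langberg and Schulman [2009] proved a contraction theorem for unions of boundedly many *fat* convex sets, which does not apply to slabs. A cross whose $k$ arms are single points is a Hamming ball of radius $k-1$. Such balls have Helly number exactly $2^k$ [Alon et al. 2024], so $h(k,\varepsilon)\ge2^k$.

For flats, the closest work is [Lee and Schulman 2013]. For $n$ *axis-parallel* $\Delta$-dimensional flats in $\mathbb{R}^d$, it gives a $(1+\varepsilon)$-approximation in time $2^{O(\Delta k\log k(1+1/\varepsilon^2))}nd$. For general flats it shows that, under ETH, the dependence on $k$ and $\Delta$ must be exponential. Theorem 1.5 strengthens the dependence on $k$ to doubly exponential. It also shows that, under ETH, their running time cannot be achieved for arbitrary orientations, already when $\Delta=15$. For $k$-means on axis-parallel flats, Braverman et al. [2021] proved a coreset lower bound that is singly exponential in $\min(\Delta,k)$.

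Several of our tools have precedents. Lemma 3.2 is a geometrically spaced variant of the sawtooth in [Gao et al. 2010], and geometric spacing was used against coresets in [Har-Peled 2004]. Lemma 2.2 is the reweighting method of [Clarkson 1995; Brönnimann and Goodrich 1995]. The extraction of subsequences with widely differing scales is familiar from Ramsey theory [Bukh and Matoušek 2014]. The dimension argument with multilinear polynomials is classical, and is applied to Hamming balls in [Alon et al. 2024].

**Organization.** Section 2 introduces one notion for the lower bounds and one for the upper bounds. Section 3 builds the examples, Section 4 proves the upper bounds, and Section 5 treats flats. Two routine proofs are deferred to the Appendix.

## 2. PRELIMINARIES AND HIGH-LEVEL DESCRIPTION OF THE PROOFS

For crosses $S\subseteq\mathbb{R}^k$ and $T\subseteq\mathbb{R}^l$, let $S\dagger T=\{(x,y):x\in S\text{ or }y\in T\}$. Put
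$$\lambda=\frac1{1-2\varepsilon},\qquad\kappa=\frac{\lambda-1}2,\qquad M=\lceil1/\varepsilon\rceil.$$
The *dilation* $\widehat S$ replaces each arm $[a,b]$ of $S$ by $[a-\kappa(b-a),\,b+\kappa(b-a)]$. The contraction of $\widehat S$ is $S$.

### 2.1 Traps

A *trap* in $\mathbb{R}^k$ consists of a finite nonempty set $P\subseteq[0,\infty)^k$, a cross $S_p$ for each $p\in P$, and finitely many further crosses called *guards*, such that:

(a) $S_p$ contains $P\setminus\{p\}$, and every guard contains $P$;

(b) the dilations of all these crosses have no common point.

Its *size* is $|P|$. It has *order $r$* if each $S_p$ has at most $2r$ arms and each guard has at most $2r+2$. The *trivial trap* has $P=\{0\}$, $S_0=\emptyset$ and no guards. It exists in every dimension $k\ge0$ and has every order $r\ge0$.

LEMMA 2.1. *In a trap of size $N$ in $\mathbb{R}^k$, any fewer than $N$ crosses have a common point. Hence $h(k,\varepsilon)\ge N$.*

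PROOF. Each cross omits at most one point of $P$. The dilations therefore form a family with empty intersection and no witness of size below $N$. □

Missing arms and one-point arms are only a convenience. A cross with a missing arm can be replaced by two copies in which that arm is present and the two versions have disjoint dilations. All arms can then be lengthened slightly. Neither change affects the proof of Lemma 2.1.

Our main construction replaces each point of one trap by tiny copies of another. The original $k$ coordinates are then used twice, once at each scale, and two new coordinates determine which use is needed. If the new coordinates consistently name one copy, their arms cover all the other copies, and the old coordinates are free to work inside the named one. If they do not, their arms cover the copies that the coarse trap leaves out.

### 2.2 Deep points

Let $X$ be a finite nonempty multiset in $\mathbb{R}^k$. The *mass* of a set is the fraction of $X$ that it contains. A *grid point* is a point whose $i$th coordinate is, for each $i$, the $i$th coordinate of some member of $X$. A point $x$ is *$\eta$-deep* if, for every cross $S$ with $x\notin S$, the contraction $S^{-\varepsilon}$ misses mass at least $\eta$.

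LEMMA 2.2. *Let $k\ge2$ and $0<\eta\le1/2$. Suppose that every $X$ in $\mathbb{R}^k$ has an $\eta$-deep grid point. Then, given $n\ge2$ crosses, one can find either a common point or a witness of size $O(k\log k\cdot\eta^{-1}\log\eta^{-1})$, in expected time $(k/\eta)^{O(k)}n\log^kn$.*

The proof is in the Appendix. To find deep points we use one property of contraction:
$$\text{if }x\notin I\text{ and }y,y'\in I^{-\varepsilon},\text{ then }|y'-x|<M|y-x|.\tag{1}$$
Indeed $|y-x|>\varepsilon|I|$ and $|y'-y|\le(1-2\varepsilon)|I|$.

## 3. LOWER BOUNDS FOR CROSSES

We begin with the example in three dimensions.

LEMMA 3.1. *There is a trap of size at least $1/(50\varepsilon^2)$ in $\mathbb{R}^3$.*

PROOF. Let $t=\lfloor1/(5\varepsilon)\rfloor$, so that $\kappa t\le1/3$. Let $P$ consist of the nonnegative integer triples with sum $t$. Then $|P|=\binom{t+2}2\ge1/(50\varepsilon^2)$.

Give $S_p$ the arm $[0,p_i-1]$ whenever $p_i\ge1$. For each $a\in\{0,\dots,t+1\}^3$ with $\sum a_i\le t+2$, take a guard with the arm $[a_i,t]$ whenever $a_i\le t$. Any $q\in P\setminus\{p\}$ has some $q_i<p_i$, so it lies in $S_p$. A point of $P$ outside a guard would have sum at most $\sum(a_i-1)<t$. This proves (a).

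For (b), note that dilation moves each endpoint by at most $1/3$. Given $x$, let $a_i$ be the number of $j\in\{0,\dots,t\}$ with $x_i\ge j-1/2$. If $\sum a_i\le t+2$, then $x$ is outside the dilated guard of $a$, since $x_i<a_i-1/2$ whenever $a_i\le t$. Otherwise some $p\in P$ has $p_i\le\max(a_i-1,0)$ for all $i$. Then $x_i\ge p_i-1/2$ whenever $p_i\ge1$, so $x\notin\widehat{S_p}$. □

Next we describe the two new coordinates. Let $m=\max\{2,\lceil1/(4\varepsilon)\rceil\}$. Then
$$\lambda^{2m-3}\le\lambda+2.\tag{2}$$
This is clear for $m=2$. Otherwise put $z=1/(2\varepsilon)-1$. We have $2m-3\le z$ and $\lambda=1+1/z$, so $\lambda^{2m-3}<3$.

LEMMA 3.2. *For every $n\ge m$ there are distinct points $y_1,\dots,y_n\in[0,\infty)^2$ and planar crosses $E_1,\dots,E_n$ with the following properties.*

*(i) $E_i$ contains $y_l$ for every $l\ne i$.*

*(ii) For each block $W$ of $m$ consecutive indices there is a family $\mathcal G_W$ of $m+1$ planar crosses, each containing $\{y_i:i\in W\}$, such that the dilations of the members of $\mathcal G_W\cup\{E_i:i\in W\}$ have no common point.*

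PROOF. For $0\le i\le n+1$ put $u_i=\lambda^{2i}$ and $v_i=\lambda^{2(n+1-i)}$. Let
$$y_i=(u_i,v_i),\qquad E_i=[0,u_{i-1}]\dagger[0,v_{i+1}].$$
For $W=\{s,\dots,t\}$, let $\mathcal G_W$ consist of
$$G'=\{u_s\}\dagger[0,v_{s+1}],\qquad G_i=[u_{i+1},u_t]\dagger[v_i,v_s]\quad(s\le i<t),\qquad G''=[0,u_{t-1}]\dagger\{v_t\}.$$
All the containments follow because $u_i$ increases and $v_i$ decreases.

The dilation of $[0,u_i]$ ends at $(1+\kappa)u_i<u_{i+1}/\lambda$. For $s\le i<t$, the left endpoint of the dilation of $[u_{i+1},u_t]$ is at least
$$u_{i+1}\bigl(1-\kappa(\lambda^{2m-4}-1)\bigr)\ge u_{i+1}(1-2\kappa/\lambda)=u_{i+1}/\lambda,$$
by (2). These two dilations are thus disjoint, and $u_s$ is outside the dilation of $[0,u_{s-1}]$. The symmetric statements hold in the second coordinate.

Suppose that $(u,v)$ lies in all the dilations in (ii). Let $A_i$ be the statement that $u$ is in the dilation of $[0,u_i]$. Let $B_i$ be the statement that $v$ is in the dilation of $[0,v_i]$. The crosses give
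$$E_i:\ A_{i-1}\vee B_{i+1},\qquad G':\ \neg A_{s-1}\vee B_{s+1},\qquad G_i:\ \neg A_i\vee\neg B_{i+1},\qquad G'':\ A_{t-1}\vee\neg B_{t+1}.$$
From $E_s$ and $G'$ we get $B_{s+1}$. For $s\le i<t$, if $B_{i+1}$ holds then $G_i$ gives $\neg A_i$, and $E_{i+1}$ then gives $B_{i+2}$. We reach $\neg A_{t-1}$ and $B_{t+1}$, which contradicts $G''$. □

The point of Lemma 3.2 is that $n$ is unrestricted, although the length of a block depends on $\varepsilon$.

LEMMA 3.3 (PRODUCT). *From traps of sizes $N_1$ and $N_2$ in $\mathbb{R}^k$ one can build a trap of size $mN_1N_2$ in $\mathbb{R}^{k+2}$. If the given traps have orders $r$ and $r-1$ respectively, the new one has order $r$.*

PROOF. Call the traps *outer* and *inner*. The outer one has points $P$ and crosses $S_p$. The inner one has points $Q\subseteq[0,B]^k$ and crosses $T_q$. Choose $\gamma>0$ such that any two disjoint dilated outer arms in the same coordinate are at distance at least $\gamma$. Choose $K>\lambda B/\gamma$.

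For an outer cross $S$, let $S^*$ replace each arm $[a,b]$ by $[Ka,Kb+B]$. If $p\in S$, then $Kp+Q\subseteq S^*$.

We claim that the dilations of the crosses $S^*$ have no common point. A dilated arm of $S^*$ is the image of the dilated arm of $S$ under $u\mapsto Ku$, extended by $\kappa B$ on the left and by $(1+\kappa)B$ on the right. Since $K\gamma>\lambda B$, disjoint dilated arms stay disjoint. Given a common point, choose in each cross a dilated arm that accounts for it. In each coordinate the corresponding original dilated arms intersect pairwise, so they share a point. This contradicts (b) for the outer trap.

Apply Lemma 3.2 with $n=mN_1$, and split the indices into disjoint blocks $W_p$, one for each $p\in P$. The new points are
$$(Kp+q,\ y_i),\qquad p\in P,\quad i\in W_p,\quad q\in Q.$$
They are distinct, because $i$ determines $p$. To such a point we assign the cross $(Kp+T_q)\dagger E_i$. The new guards are:

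1. $G^*\dagger\emptyset$, for each outer guard $G$;
2. $S_p^*\dagger G$, for each $p\in P$ and $G\in\mathcal G_{W_p}$;
3. $(Kp+H)\dagger E_i$, for each $p\in P$, $i\in W_p$ and inner guard $H$.

We check (a). In a cross involving $E_i$, the part $E_i$ covers all points with index other than $i$. The translated inner cross covers the required points with index $i$. In a guard of the second kind, $S_p^*$ covers the points whose index is outside $W_p$, and $G$ covers the rest. Guards of the first kind contain all the points.

For (b), suppose that $(x,y)$ lies in every dilation. By the claim and the guards of the first kind, $x\notin\widehat{S_p^*}$ for some $p$. The guards of the second kind force $y\in\widehat G$ for all $G\in\mathcal G_{W_p}$. By Lemma 3.2, $y\notin\widehat{E_i}$ for some $i\in W_p$. But then $x-Kp$ lies in the dilation of every inner cross, which is impossible.

The statement about orders follows by counting arms. □

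COROLLARY 3.4. *For all $j,r\ge0$ there is a trap $\mathcal T(j,r)$ in $\mathbb{R}^{2j}$ of order $r$ and size $m^{\Phi(j,r)-1}$.*

PROOF. If $j=0$ or $r=0$, use the trivial trap. Otherwise apply Lemma 3.3 to $\mathcal T(j-1,r)$ and $\mathcal T(j-1,r-1)$, and use $\Phi(j,r)=\Phi(j-1,r)+\Phi(j-1,r-1)$. □

PROOF. **(of Theorem 1.2)** The trap $\mathcal T(1,1)$ has size $m\ge1/(8\varepsilon)$, and the trap of Lemma 3.1 has size at least $(8\varepsilon)^{-2}$. Applying Lemma 3.3 repeatedly to two copies of the same trap gives size at least $(8\varepsilon)^{-f(k)}$ in $\mathbb{R}^k$.

For the second bound use $\mathcal T(j,j)$ with $j=\lfloor k/2\rfloor$, adding an unused coordinate if $k$ is odd. Its size is $m^{2^j-1}$. Lemma 2.1 completes the proof. □

## 4. HELLY THEOREMS FOR CROSSES

### 4.1 Three dimensions

We show that three coordinates leave no room for the reuse that occurs in Lemma 3.3. A cross of mass close to $1$ that avoids a central point needs two long arms. Long arms cannot come close to that point, and the one remaining arm is defeated by a median.

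Here a *median* of a multiset of reals is a member such that each of the two closed half-lines at it contains at least half of the multiset.

LEMMA 4.1. *Every $X$ in $\mathbb{R}^3$ has an $\eta$-deep grid point with $\eta=\Omega(1/(M\log M)^2)$.*

PROOF. In each coordinate, take as *breakpoints* the smallest value and the $\lceil j|X|/32\rceil$th smallest values, for $1\le j\le32$. There are at most 33 of them, and an interval containing none has mass at most $1/32$. Call an arm *long* if its contraction contains a breakpoint.

Call a value *central* if both closed half-lines at it have mass at least $1/8$. Call a point central if its three coordinates are. The central points of $X$ have mass at least $1-3/4=1/4$.

Split the open interval between consecutive breakpoints at its midpoint into two *halves*. The *anchor* of a half is the breakpoint adjacent to it. Split each half into *windows*, on which the distance to the anchor lies in $(2^j,2^{j+1}]$ for a fixed integer $j$. Each breakpoint is also a window by itself. Put
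$$c=\frac1{24\cdot33^2},\qquad\theta=\frac c{8\log(4M)}.$$
A window is *light* if it is not a breakpoint and has mass at most $\theta$. In each coordinate only $O(\log M)$ windows are not light.

*Case 1: the points with at least two coordinates in light windows have mass at least $1/8$.* After renaming coordinates, there are breakpoints $b_2,b_3$ and a set $U\subseteq X$ of mass at least $c$ whose second and third coordinates lie in light windows anchored at $b_2$ and $b_3$. Let $x=(x_1,b_2,b_3)$, where $x_1$ is a median of the first coordinates of $U$.

Suppose $x\notin S$. The first arm covers at most half of $U$. For $i=2,3$, property (1) shows that the contracted $i$th arm meets at most $\log(4M)$ windows anchored at $b_i$. It therefore covers mass at most $c/8$ within $U$. Thus $x$ is $(c/4)$-deep.

*Case 2: otherwise.* After renaming coordinates, there is a set $U\subseteq X$ of central points, of mass at least $1/24$, whose first two coordinates lie in windows that are not light.

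We define *cells* in each coordinate. Every breakpoint is a cell. In the first two coordinates, cut every other window that is not light into $M$ cells of equal length. In the third coordinate, cut every half into $M$ cells of equal length. Each coordinate has at most $A=O(M\log M)$ cells. A *box* is a product of three cells, and the boxes cover $U$. Let $\beta=1/(1152A^2)$.

*Case 2a: every box contains mass less than $\beta$ from $U$.* Number the cells of each coordinate in increasing order, so that boxes become integer triples. For each $\sigma\in\{-1,1\}^3$, the boxes fall into at most $3A^2$ diagonals $\{a+t\sigma:t\in\mathbb Z\}$.

Call a box *$\sigma$-bad* if the boxes after it on its diagonal contain total mass less than $\beta$ from $U$. On one diagonal, the $\sigma$-bad boxes contain mass less than $2\beta$ from $U$. Summing over diagonals and over $\sigma$ gives less than $48A^2\beta=1/24$. Hence some $x\in U$ lies in a box that is not bad for any $\sigma$.

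All eight open orthants at $x$ then have mass at least $\beta$. A cross avoiding $x$ misses one of these orthants, so $x$ is $\beta$-deep.

*Case 2b: some box $C_1\times C_2\times C_3$ contains a set $V\subseteq U$ of mass at least $\beta$.* Let $x_3$ be a median of the third coordinates of $V$. Let $V^+$ consist of the points of $V$ whose third coordinate is at least as far from the anchor of $C_3$ as $x_3$ is. If $C_3$ is a breakpoint, let $V^+=V$. In either case $V^+$ has mass at least $\beta/2$. Let $x_1,x_2$ be medians of the first and second coordinates of $V^+$. Then $x=(x_1,x_2,x_3)$ is a central grid point in the box.

Suppose $x\notin S$. If at most one arm is long, then $S^{-\varepsilon}$ has mass at most $7/8+2/32=15/16$. We may therefore assume that two arms are long. We use two observations, both immediate when the cell concerned is a breakpoint.

- For $i=1,2$, the contraction of a long $i$th arm misses $V$. Every breakpoint is at distance at least $M|C_i|$ from $x_i$, so (1) applies.
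- The contraction of a long third arm misses $V^+$. This is clear if the arm lies on the same side of $x_3$ as the anchor. On the other side, every breakpoint is at distance at least $M|C_3|$ from $x_3$, and (1) applies again.

If the first two arms are long, the third misses half of $V$. Otherwise the two long arms miss $V^+$ after contraction, and the remaining arm, which is the first or the second, misses half of $V^+$. So $x$ is $(\beta/4)$-deep. □

PROOF. **(of Theorem 1.1)** The lower bound follows from Lemmas 2.1 and 3.1. The upper bound follows from Lemmas 2.2 and 4.1. □

### 4.2 Arbitrary dimension

Two reals are *separated at $x$* if one of their distances to $x$ is at least $M$ times the other. By (1), they cannot both lie in $I^{-\varepsilon}$ when $x\notin I$.

A sequence of reals is *layered* if it can be cut into consecutive *runs*, each with a real number as its *center*, with the following property. For each run $R$, any two terms taken from $R$ and the earlier runs are separated at the center of $R$, unless both belong to the same earlier run.

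LEMMA 4.2. *Let $D=8M$ and $\Gamma=(2D^3+2)^k$. From any list of $(2\Gamma)^L$ points in $\mathbb{R}^k$ one can select $L$ different entries $q_1,\dots,q_L$ that form a layered sequence in each coordinate. Every center can be taken to be the corresponding coordinate of an entry of the list.*

PROOF. We maintain a pool of entries, initially the whole list. In each coordinate we also maintain an open run. It is initially empty, and is centered at the coordinate of any entry.

At step $t$, remove any entry $q_t$ from the pool. Fix a coordinate. Let $y_t$ be the value of $q_t$, let $c$ be the current center, and let $\rho=|y_t-c|$. If $\rho=0$, regard $\mathbb{R}$ as a single zone of type (i). Otherwise divide $\mathbb{R}$ into the following zones:

(i) the set of $z$ with $|z-c|\le\rho/D$ or $|z-c|\ge D\rho$;

(ii) the set of $z$ with $|z-y_t|\le\rho/D$;

(iii) at most $2D^3$ pieces of the remainder, each of diameter at most $\rho/D^2$.

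Restrict the pool to the most populous product of $k$ zones. By induction, at least $(2\Gamma)^{L-t}$ entries remain. Then update each coordinate according to the type of its zone.

- In type (i), add $t$ to the open run.
- In type (ii), close the run, and open a new one containing $t$, with center $y_t$.
- In type (iii), add $t$ to the run and close it. Open an empty run centered at the coordinate of any entry in the pool.

Consider $s<s'$ in the same run. Either $y_s$ is the center, or $y_{s'}$ lies in the zone of type (i) from step $s$. In both cases the two terms are separated at the center of their run.

Now let $s$ belong to a run with center $c$ that was closed at step $t$, with radius $\rho$ and zone $Z$. All terms and centers of later runs lie in $Z$. It therefore suffices to prove that $|y_s-x|\ge M\operatorname{diam}Z$ for every later center $x$.

If $s=t$, then $Z$ has type (iii), and $|y_t-x|>\rho/D\ge M\operatorname{diam}Z$. If $s<t$, then either $y_s=c$ or $x$ lies in the zone of type (i) from step $s$. Both alternatives give $|y_s-x|\ge|x-c|/2$. When $Z$ has type (ii), this is at least $\rho/4=M\cdot2\rho/D$. When $Z$ has type (iii), it is at least $\rho/(2D)\ge M\rho/D^2$. □

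LEMMA 4.3. *Let $q_1,\dots,q_L\in\mathbb{R}^k$ be layered in each coordinate. Let $x^t$ be the point whose $i$th coordinate is the center of the run containing $t$ in coordinate $i$. Suppose that for each $t$ some cross avoids $x^t$, while its contraction contains all but at most $k$ of $q_1,\dots,q_L$. Then $L\le(2k+1)2^k$.*

PROOF. Let $z_i(s)$ be the number of the run containing $s$ in coordinate $i$, and let $z(s)=(z_1(s),\dots,z_k(s))$.

Fix $t$ and its cross. Let $A_i$ be the set of $s<t$ for which the contracted $i$th arm covers $q_s$. No two of these terms are separated at $x^t_i$. So if $|A_i|\ge2$, then $A_i$ lies in a single run, with some number $a_i<z_i(t)$. Define the multilinear polynomial
$$F_t(Z_1,\dots,Z_k)=\prod_{i:\,|A_i|\ge2}(Z_i-a_i).$$
Then $F_t(z(t))\ne0$. Moreover $F_t(z(s))=0$ for all $s<t$ with at most $2k$ exceptions. At most $k$ of these are uncovered terms, and at most $k$ come from sets $A_i$ of size one.

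Color $1,\dots,L$ in increasing order with $2k+1$ colors, giving each $t$ a color different from those of its exceptions. Within a color class, the matrix $(F_t(z(s)))$ is triangular with nonzero diagonal. The polynomials of a class are thus linearly independent. The multilinear polynomials form a space of dimension $2^k$, so each class has at most $2^k$ members. □

PROOF. **(of Theorem 1.3)** Put $L=(2k+1)2^k+1$, $N=(2\Gamma)^L$ and $\eta=N^{-k-1}$. Then $1/\eta=(1/\varepsilon)^{O(k^32^k)}$. By Lemma 2.2, it suffices to show that every $X$ has an $\eta$-deep grid point.

Suppose that some $X$ has none. For each grid point $x$, fix a cross $S(x)$ that avoids $x$ and whose contraction misses mass less than $\eta$. Draw $p_1,\dots,p_N$ independently and uniformly from $X$.

A tuple $J=(j_1,\dots,j_k)$ of indices names a grid point $x_J$, whose $i$th coordinate is that of $p_{j_i}$. If $j$ does not occur in $J$, then $p_j$ is independent of $x_J$. Hence $p_j\notin S(x_J)^{-\varepsilon}$ with probability less than $\eta$. There are at most $N^{k+1}$ pairs $(J,j)$, so for some sample none of these events occurs.

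Apply Lemma 4.2 to that sample. Each $x^t$ has the form $x_J$, so the crosses $S(x^t)$ satisfy the hypothesis of Lemma 4.3. This contradicts the choice of $L$.

For the last assertion of the theorem, use Lemma 2.2 with the value of $\eta$ from Lemma 4.1. □

## 5. THE $k$-CENTER PROBLEM FOR FLATS

Fix $\alpha\ge1$, and choose $\varepsilon$ so that $\lambda$ is an odd integer with $\lambda\ge2\alpha$. Then $m=2$ and $\kappa$ is an integer. The following bookkeeping is done in the Appendix.

CLAIM 5.1. *If $\mathcal T(j,r)$ has size $N$, it can be built in time polynomial in $N$ and $j$, with fewer than $N^2$ guards, and with all coordinates and endpoints being integers in $[0,\lambda^{4(N-1)}]$.*

Gao et al. pass from lines to crosses. The next lemma goes in the opposite direction, using flats.

LEMMA 5.2. *Let $\mathcal S$ be a finite family of crosses in $\mathbb{R}^k$ with integer endpoints, each having between $1$ and $w$ arms. In polynomial time one can construct, in $\mathbb{R}^{3k}$, lines $\ell_1,\dots,\ell_k$ and flats $F_S$ $(S\in\mathcal S)$ of dimension at most $2w-1$, such that:*

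*(i) if a subfamily has a common point, then $k$ balls of radius $1$ cover its flats and all the lines;*

*(ii) if $k$ balls of radius $\alpha$ cover all the flats and lines, then the dilations of the crosses have a common point.*

PROOF. Multiply all endpoints by $6\lambda$. Each arm now has the form $[a-b,a+b]$ with integers $a$ and $b\ge0$. Its dilation is $[a-\lambda b,a+\lambda b]$, and disjoint dilated arms are at distance at least $6\lambda$. Choose an integer $H$ larger than $2\alpha$ and than every $|a|$.

Let $e_i,f_i,g_i$ $(1\le i\le k)$ be the standard basis of $\mathbb{R}^{3k}$, and put $\ell_i(t)=He_i+tf_i$. To an arm $[a-b,a+b]$ in coordinate $i$ associate the line
$$\{\ell_i(a)+u(bf_i+g_i):u\in\mathbb{R}\}.$$
Its distance from $\ell_i(t)$ is $|t-a|/\sqrt{1+b^2}$. Let $F_S$ be the affine hull of the lines associated with the arms of $S$.

For (i), given a common point $(t_1,\dots,t_k)$, use the centers $\ell_i(t_i)$.

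For (ii), the lines $\ell_i$ are more than $2\alpha$ apart. Each ball therefore meets exactly one of them, and the $i$th center is within $\alpha$ of some point $\ell_i(t_i)$. So each $F_S$ has a point $z$ within $2\alpha$ of some $\ell_i(t_i)$.

The cross $S$ has an arm $[a-b,a+b]$ in coordinate $i$, since otherwise the $e_i$-coordinate of $z$ would be zero. The component of $z$ in the span of $e_i,f_i,g_i$ has the form $\mu\ell_i(a)+u(bf_i+g_i)$. It follows that
$$H|\mu-1|\le2\alpha,\qquad|\mu a-t_i|\le2\alpha\sqrt{1+b^2}.$$
Hence $|t_i-a|\le2\alpha(1+b)+2\alpha\le\lambda b+2\lambda$, so $t_i$ is within $2\lambda$ of the dilated arm.

Choose one such dilated arm for each $S$. Two chosen arms in the same coordinate are within $4\lambda$ of each other, so they intersect. In each coordinate the chosen arms therefore share a point, which proves (ii). □

PROOF. **(of Theorem 1.4)** Take $\mathcal T(\lfloor k/2\rfloor,r)$, with an unused coordinate added if $k$ is odd. Its crosses have between $1$ and $2r+2$ arms. Apply Lemmas 5.2 and 2.1. □

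PROOF. **(of Theorem 1.5)** Under ETH there is a $\delta>0$ such that 3-colorability of $v$-vertex graphs cannot be decided in time $O(2^{\delta v})$ [Impagliazzo et al. 2001].

Let $g\ge2$ be a constant, to be chosen later. Split the vertices of a given graph into $g$ groups of size at most $\lceil v/g\rceil$, and put $T=3^{\lceil v/g\rceil}$. Use the trap $\mathcal T(j,r)$ for (i) and $\mathcal T(j,j)$ for (ii), with $j$ least such that its size $N$ is at least $T$. Increasing $j$ by one at most doubles $\Phi$, so $N\le2T^2$. For each group, fix a map from the point set $P$ onto the set of all assignments of three colors to that group.

Let $k=2jg$, and give each group its own $2j$ coordinates. Form the following family of crosses in $\mathbb{R}^k$:

- all the guards, in the coordinates of each group;
- the cross $S_p\dagger S_{p'}$, in the coordinates of two different groups, whenever $p$ and $p'$ together color the union of those groups improperly.

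A proper coloring gives a point of $P^g$ that lies in all these crosses, by (a). Conversely, suppose that a point lies in all their dilations. By (b), its part in each group avoids $\widehat{S_p}$ for some $p$. No two of these choices of $p$ form an improper pair, so together they color the graph properly.

Apply Lemma 5.2. If the graph is 3-colorable, the resulting instance can be covered with radius $1$. Otherwise it cannot be covered with radius $\alpha$. An $\alpha$-approximation distinguishes the two cases. By Claim 5.1, the length of the instance and the time to build it are $O_{g,\alpha}(2^{Cv/g})$ for an absolute constant $C$.

In (i), each cross has at most $4r$ arms, so the flats have dimension at most $8r-1$. Also $\Phi(j,r)=O(v)$, which gives $k^r=O_{g,r}(v)$ and hence $2^{o(k^r)}=2^{o(v)}$. In (ii), $2^j=O(v)$ gives $k=O_g(\log v)$, and hence $2^{2^{o(k)}}\le2^{o(v)}$.

Either algorithm would thus decide 3-colorability in time $2^{C'v/g+o(v)}$, with $C'$ independent of $g$. Choosing $g>C'/\delta$ contradicts ETH. □

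## 6. CONCLUSIONS AND FUTURE WORK

The contraction theorem for crosses holds in every fixed dimension, with a witness of size polynomial in $1/\varepsilon$. The exponent equals $k-1$ for $k=2,3$, exceeds $k-1$ for all $k\ge5$, and grows exponentially.

We have not determined whether the exponent in dimension four is $3$. The base of the exponential growth is located only between $\sqrt2$ and $2$. It also remains to decide whether Theorem 1.1 needs a logarithmic factor, and to find the least dimension of flats at which clustering requires superexponential dependence on $k$.

## Appendix

## A. PROOF OF CLAIMS

PROOF. **(of Lemma 2.2)** We use the ε-net theorem [Haussler and Welzl 1987; Komlós et al. 1992] in the following form. Consider a set system of VC-dimension at most $d$ on a finite weighted ground set, and let $0<\delta\le1/2$. A sample of $O(d\delta^{-1}\log\delta^{-1})$ elements, drawn independently according to weight, meets every set of relative weight at least $\delta$ with probability at least $1/2$.

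Our ground set is the family of crosses, and the sets are $V(x)=\{S:x\notin S^{-\varepsilon}\}$ for $x\in\mathbb{R}^k$. The endpoints of $l$ contracted crosses divide $\mathbb{R}^k$ into at most $(4l+1)^k$ regions on which membership is constant. The VC-dimension is therefore $O(k\log k)$.

Give every cross weight $1$, and perform $T=\lceil4\eta^{-1}\log n\rceil$ rounds. In each round, draw a sample $R$ as above with $\delta=\eta/2$, and test one point from each of its regions. If the contractions of $R$ have no common point, return $R$ as a witness. Otherwise let $x$ be a common point of these contractions. If $V(x)$ has relative weight less than $\eta/2$, record $x$ and double the weights in $V(x)$. If not, repeat the round. Since $R\cap V(x)=\emptyset$, a repetition has probability at most $1/2$.

After $T$ rounds the total weight is at most $n(1+\eta/2)^T$. So each cross was doubled at most
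$$\log n+\tfrac12\eta T\log e<\eta T$$
times. In other words, each contraction misses less than an $\eta$ fraction of the recorded points. An $\eta$-deep grid point of the recorded multiset therefore lies in every cross. We find a common point by testing all of the at most $T^k$ grid points.

A round takes expected time $(k/\eta)^{O(k)}n$, and the final search takes time $O(knT^k)$. □

PROOF. **(of Claim 5.1)** We use induction along Corollary 3.4. The trivial trap satisfies the claim. In Lemma 3.3 we have $N=2N_1N_2\ge N_1+N_2$. If the outer and inner traps have $g_1$ and $g_2$ guards, the new trap has
$$g_1+3N_1+2N_1g_2\le N_1^2-1+N_1+2N_1N_2^2<N^2$$
guards.

Let $B_i=\lambda^{4(N_i-1)}$. Dilated endpoints are integers, so we may take $\gamma=1$, $B=B_2$ and $K=\lambda B_2+1$. The numbers in the old coordinates are then nonnegative integers bounded by
$$KB_1+B_2\le\lambda^4B_1B_2\le\lambda^{4(N-1)}.$$
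Those in the two new coordinates are at most $\lambda^{4N_1}\le\lambda^{4(N-1)}$.

Since $N_1+N_2\le N$, the recursion has at most $N$ leaves. Each step takes time polynomial in $N$ and $j$. □
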